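# Reward-Directed Diffusion Beyond the Data: Optimal Regret and Distribution Estimation at Unseen Reward Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far past its training data a reward-directed diffusion model can be steered. The regret theorem of Yuan, Huang, Ni, Chen and Wang assumes a Gaussian latent variable and a linear reward, and its nonparametric successors carry a distribution shift coefficient. We replace both assumptions by infinite-dimensional classes: Gaussian mixtures with an unknown covariance and an arbitrary bounded mixing law, and linear rewards with a band-limited perturbation. With $n$ samples, the best observed reward is of order $\sqrt{\log n}$. At the target $a=(\log n)^\tau$, $\tau<1$, we show that in fixed dimension the per-sample regret and the error of the generated distribution both have minimax rate $n^{-\min\{1/2,\,1-\tau\}+o(1)}$. The largest attainable target has order $\log n/\log\log n$, in every latent dimension from $2$ to $n^{1/3}$. In the Gaussian linear case, the diffusion error improves from $n^{-1/6}$ to $n^{-1/2}$ up to logarithms, and both the ambient dimension and the off-support error disappear.

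## 1 Introduction

Reward-directed generation asks for samples that resemble the data and have a prescribed reward $a$. The most valuable targets exceed every reward seen so far, so the model must be accurate where it has no data.

Yuan et al. [1] analyze this problem with $n_1$ unlabeled and $n_2$ labeled points on a $d$-dimensional subspace of $\mathbb R^D$. For Gaussian data and a linear reward, their main theorem bounds the gap between $a$ and the mean generated reward by $\mathcal E_1+\mathcal E_2+\mathcal E_3$. Here $\mathcal E_1$ is a linear bandit regret, $\mathcal E_3$ is an off-support penalty, and

$$\mathcal E_2=\tilde{\mathcal O}\Big(\mathtt{DistroShift}(a)\cdot a\cdot\big((d^2D+D^2d)/n_1\big)^{1/6}\Big).\tag{1}$$

They evaluate the shift coefficient when the covariance is known. Later regret bounds [2, 3] also multiply an estimation error by a shift coefficient. This leaves a question:

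*Outside a parametric model, which unseen reward levels can be reached, and with what accuracy?*

**Our Approach.** We train one score network on the unlabeled data and guide it with a learned reward. In place of a shift coefficient, we prove an inequality that is nonlinear in the training error. It depends on the target only through the logarithm of its rarity, and it is free of the dimension.

**Contributions.**

1). We bound the effect of conditioning two nearby Gaussian mixtures on an arbitrary rare event, even when their covariances differ (Theorem 4.3). One trained model is therefore accurate for all reward models at once (Theorem 4.4).

2). We prove an explicit regret bound for non-Gaussian data and nonlinear rewards (Theorem 4.5, Corollary 4.6). It controls the reward of individual samples, and it sharpens (1) in the setting of [1].

3). We prove matching lower bounds on the rate exponent and on the largest attainable target (Theorem 5.1). We also show that a multiplicative shift coefficient cannot give these results (Proposition 5.2).

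## 2 Related Work

**Guided Diffusions.** We use classifier guidance [4], as do the image experiments of [1]. Li et al. [2] extend [1] to preference labels, and Zheng et al. [5] use pseudo-labeled diffusion in Bayesian optimization. The computational cost of guidance is studied in [6]. Our results are statistical.

**Theory of Diffusion Models.** The encoder-decoder design comes from [7], and exact subspace recovery from noiseless samples is also used in [8]. Minimax rates for conditional diffusion over smooth classes appear in [3, 9, 10], with the error averaged over the training law of the condition. The relation between score matching and likelihood is known [11, 12].

**Connection to Extrapolation.** The closest antecedent is the work of Batenkov, Demanet and Mhaskar [13]. They recover an entire function of one variable from windowed samples with deterministic noise, and obtain Hölder-type stability over a logarithmic range. Our reward bound is a statistical, dimension-free counterpart, and shares their balance between low-degree amplification and high-degree decay. Polynomial methods also give transfer inequalities [14] and extrapolation of truncated densities [15]. Minimax risk without overlap is studied in [16].

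**Connection to Gaussian Mixtures.** The papers [17, 18, 19] compare divergences between unconditioned mixtures with a common covariance. Our in-distribution estimates use standard moment matching, Hermite expansions and sieve arguments [20, 21], together with Maurey's sampling argument [22]. To our knowledge, the conditional inequality and the resulting minimax rates for directed generation are new.

## 3 Reward-Directed Generation via Guided Diffusion Models

**Notation.** The standard Gaussian law is $\gamma$, with density $\phi$. We write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\chi(Q\|P)=\|q/p-1\|_{L^2(P)}$, so that $\mathrm{TV}\le\chi/2$. For a weight $w\ge0$, the law $P_w$ has density proportional to $wp$. Constants $C,c,C_0,C_1,\dots$ depend only on the eigenvalue bound $\lambda$ of Assumption 4.1.

### 3.1 Problem Setup

We observe $n_1$ i.i.d. points from $P_x$ and, independently, $n_2$ i.i.d. pairs $(x,y)$ with $x\sim P_x$ and $y=f^*(x)+\xi$. The noise $\xi\sim\mathsf N(0,\sigma^2)$ is independent, with $0<\sigma<1$. We assume $n_1\ge n_2\ge\max\{d,3\}$. For a generated law $P$, define

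$$\mathtt{SubOpt}(P;a)=a-\mathbb E_P f^*,\qquad \mathtt{Reg}(P;a)=\mathbb E_P|a-f^*|\ \ge\ |\mathtt{SubOpt}(P;a)|.$$

The first criterion is that of [1]. The second does not let overshooting cancel undershooting.

### 3.2 Meta Algorithm

The algorithm is given $\lambda$ and a radius $R\ge0$. The widths $N_n$ are specified in Section 4.

> **Algorithm 1.** Input: both data sets, a target $a$, a noise level $\nu>0$.
>
> 1. **Encoding.** Let $V$ be an orthonormal basis of the span of the unlabeled points, chosen by a rule that depends only on that span. Encode $x$ as $z=V^\top x$.
> 2. **Reward learning.** Let $\hat g$ minimize $\sum_i(y_i-g(z_i))^2$ over $g\in\mathcal F$.
> 3. **Score matching.** Let $\hat q$ minimize $\sum_j\ell(z_j;q)$ over $q\in\mathcal Q$, using the unlabeled points.
> 4. **Conditioned generation.** Run the backward process guided by the pseudo-label $\hat y=\hat g(z)+\mathsf N(0,\nu^2)$ at $\hat y=a$. Output $x=Vz$.

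The class $\mathcal F$ consists of the networks $\beta^\top z+\sum_{i\le N}c_i\cos(v_i^\top z+b_i)$ with $N=N_{n_2}$ and

$$\tfrac12\le\|\beta\|\le1,\quad c_i\ge0,\quad \textstyle\sum_i c_i\le1,\quad \|v_i\|\le R,\quad b_i\in[0,2\pi].$$

All scalar parameters are multiples of $n_2^{-2}$.

### 3.3 Training of the Diffusion Model

**Score Matching.** The class $\mathcal Q$ consists of the mixtures $\sum_{i\le N}\pi_i\mathsf N(u_i,\Sigma)$ with $N=N_{n_1}$, $\|u_i\|\le R$ and $\lambda I\preceq\Sigma\preceq I$. Let $\phi_t(\cdot|z)$ be the density of $\mathsf N(e^{-t/2}z,(1-e^{-t})I)$, and let $q_t$ be $q$ passed through this kernel. The score $s_q=\nabla\log q_t$ is a linear map plus one softmax layer. We use the denoising loss, centered so that it is finite without early stopping:

$$\ell(z;q)=\int_0^\infty\mathbb E_{z'\sim\phi_t(\cdot|z)}\Big[\|s_q(z',t)-\nabla\log\phi_t(z'|z)\|^2-\|z'+\nabla\log\phi_t(z'|z)\|^2\Big]\mathrm dt .$$

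**Proposition 3.1 (Score Matching and Likelihood; cf. [11, 12]).** *For $q\in\mathcal Q$, $\ell(z;q)=-2\log(q(z)/\phi(z))$.*

**Conditioned Generation.** Put $w_a=\exp(-(a-\hat g)^2/2\nu^2)$. The conditional score of the fitted model is

$$\hat s(z,a,t)=s_{\hat q}(z,t)+\nabla_z\log\mathbb E_{\hat q}[w_a(Z_0)\mid Z_t=z].$$

We run $\mathrm dY_t=[Y_t/2+\hat s(Y_t,a,T-t)]\mathrm dt+\mathrm dW_t$ on $[0,T]$, starting from $\gamma$. By time reversal and data processing, the law of $Y_T$ converges in total variation to $\hat q_{w_a}$ as $T\to\infty$.

We define $\hat P_a$ as this limit, decoded by $V$. It can also be sampled exactly by rejection from $\hat q$, with no further data. As in [1], the bounds contain no optimization or discretization term, and the target law is $P_a=P(x\mid\hat y=a)$.

## 4 Main Theory

**Assumption 4.1.** We have $x=Az$, where $A\in\mathbb R^{D\times d}$ has orthonormal columns and the law $P_z$ belongs to

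$$\mathcal P=\{\mu*\mathsf N(0,\Sigma):\ \mu(\|u\|\le R)=1,\ \lambda I\preceq\Sigma\preceq I\}.$$

All of $A$, $\mu$ and $\Sigma$ are unknown.

Let $\mathcal G\supset\mathcal F$ be the class of functions $\beta^\top z+\int\cos(v^\top z+b)\,\mathrm d\rho(v,b)$, where $\|\beta\|\le1$ and $\rho$ is a probability measure on $\{\|v\|\le R\}\times[0,2\pi]$. Mass at $(0,\pi/2)$ contributes nothing.

**Assumption 4.2.** We have $f^*(x)=g^*(A^\top x)+h^*(x_\perp)$, where $x_\perp=(I-AA^\top)x$, $h^*(0)=0$, and $g^*\in\mathcal G$ has $\|\beta^*\|=1$.

The Gaussian linear model of [1] is contained in the case $R=0$.

For $N\ge2$, let $l$ be the largest integer with $\binom{d+l-1}{d}<N$, and put $\mathsf A(N)=\min\{1/N,\,(30R^2/(\lambda l))^l\}$. The in-distribution error is

$$\epsilon_n^2=C_1e^{C_1R^2}\log^2n\cdot\min_{2\le N\le n}\Big\{\frac{Nd+d^2}{n}+\mathsf A(N)\Big\},$$

and $N_n$ is a minimizer. Choosing $N=2$, $l=\lceil\log n\rceil$ and $N=\lceil\sqrt{n/d}\rceil+1$ gives, respectively,

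$$\epsilon_n\le\begin{cases}Cd\log n/\sqrt n&\text{if }R=0,\\ n^{-1/2+o(1)}&\text{if }d,R\text{ are fixed},\\ n^{-1/6+o(1)}&\text{if }R\text{ is fixed and }d\le n^{1/3}.\end{cases}\tag{2}$$

### 4.1 Guided Diffusion Learns Rare Conditional Distributions

For a sufficiently large $C_0$, define

$$\Omega(\epsilon,K)=\min_{m=1,2,\dots}\Big[C_0\Big(\frac{R^2}{m}+\epsilon^{1/m}\Big)\Big(1+\frac Km\Big)\Big]^m .$$

**Theorem 4.3 (Extrapolation Inequality).** *Let $P\in\mathcal P$, and let $w:\mathbb R^d\to[0,1]$ be measurable with $\mathbb E_Pw\ge e^{-K}$. Suppose $\epsilon>0$ and $\Omega(\epsilon,K)\le1$.*

*(a) If $Q\in\mathcal P$ and $H(P,Q)\le\epsilon$, then $\chi(Q_w\|P_w)\le\Omega(\epsilon,K)$.*

*(b) If $g,g'\in\mathcal G$ and $\|g-g'\|_{L^2(P)}\le\epsilon$, then $\|g-g'\|_{L^2(P_w)}\le\Omega(\epsilon,K)$.*

A direct change of measure gives $e^{K/2}\epsilon$ in (b), which is useless once $K>2\log(1/\epsilon)$. Theorem 4.3 allows $K$ to be almost the square of this value.

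We measure the rarity of a target by $K_a=-\log\mathbb E_{P_z}w_a$, and write $\Omega_i=\Omega(\epsilon_{n_i},K_a)$ for $i=1,2$.

**Theorem 4.4 (Fidelity of Generated Data).** *Under Assumption 4.1, the following holds with probability at least $1-2/n_1$. We have $VV^\top=AA^\top$. Simultaneously for every measurable $\hat g$, every $\nu>0$ and every $a$ with $\Omega_1\le1$,*

$$\chi(\hat P_a\|P_a)\le\Omega_1 .$$

### 4.2 Provable Reward Improvement Beyond the Data

Following [1], let $\mathcal E_2=|\mathbb E_{P_a}g^*-\mathbb E_{\hat P_a}g^*|$ and $\mathcal E_3=\mathbb E_{\hat P_a}h^*(x_\perp)$.

**Theorem 4.5 (Off-policy Regret).** *Suppose Assumptions 4.1 and 4.2 hold.*

*(a) On the event of Theorem 4.4, take any reward estimate $\hat g$ and put $e_a=\|\hat g-g^*\|_{L^2(P_a)}+\nu\sqrt{2K_a}$. Whenever $\Omega_1\le1$,*

$$\mathtt{Reg}(\hat P_a;a)\le\sqrt{1+\Omega_1^2}\;e_a,\qquad \mathcal E_2\le\Omega_1e_a,\qquad \mathcal E_3=0 .$$

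*(b) For Algorithm 1 with $\nu\le1$,*

$$K_a\le C(a^2+R^2+1)+\log(1/\nu).\tag{3}$$

*With probability at least $1-6/n_2$, every $a$ with $\Omega_1,\Omega_2\le1$ satisfies*

$$|\mathtt{SubOpt}(\hat P_a;a)|\le\mathtt{Reg}(\hat P_a;a)\le\underbrace{\sqrt2\,\Omega_2}_{\text{reward learning}}+\underbrace{2\nu\sqrt{K_a}}_{\text{pseudo-label noise}}.$$

To state the rates, put

$$\kappa(\tau)=\min\{\tfrac12,\,1-\tau\},\qquad a_n=\frac{\log n}{R\log\log n}.$$

**Corollary 4.6 (Rates and Range).** *Fix $R>0$ and $\lambda$, and take $\nu=1/n_2$. For large $n_2$, the following hold with probability at least $1-6/n_2$.*

*(a) For fixed $d$ and $\tau\in[0,1)$,*

$$\sup_{|a|\le(\log n_2)^\tau}\mathtt{Reg}(\hat P_a;a)\le n_2^{-\kappa(\tau)+o(1)},\qquad \sup_{|a|\le(\log n_1)^\tau}\mathrm{TV}(\hat P_a,P_a)\le n_1^{-\kappa(\tau)+o(1)}.$$

*(b) For any $d\le n_2^{1/3}$,*

$$\sup_{|a|\le ca_{n_2}}\mathtt{Reg}(\hat P_a;a)\le n_2^{-c/\log\log n_2},\qquad \sup_{|a|\le ca_{n_1}}\mathrm{TV}(\hat P_a,P_a)\le n_1^{-c/\log\log n_1}.$$

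**Implications and Discussions.**

1). *The setting of [1].* Take $R=0$ and use their ridge estimate in Theorem 4.5(a). The bound (3) still applies once the estimated slope has norm in $[1/2,2]$. Choosing $m=1$ gives

$$\Omega_1\le C\big(1+a^2+\log(1/\nu)\big)\,\frac{d\log n_1}{\sqrt{n_1}}.$$

Unlike (1), this is explicit for unknown $\Sigma$, has exponent $1/2$, and does not involve $D$. It is further multiplied by the small quantity $e_a$ in $\mathcal E_2$.

2). By Cauchy–Schwarz, the trace bound $\mathcal E_1$ of [1] also bounds $\|\hat g-g^*\|_{L^2(P_a)}$. With $\nu=1/n_2$ and $\Omega_1\le1$, the whole regret in that setting is therefore at most $\sqrt2\,\mathcal E_1+C(|a|+\sqrt{\log n_2})/n_2$.

3). The decomposition in [1] uses $\mathbb E_{P_a}\hat g=a$, which in general holds only as $\nu\to0$. The term $\nu\sqrt{2K_a}$ accounts for the difference. A small $\nu$ costs only $\log(1/\nu)$ in (3).

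4). With high probability, every reward in a sample of size $n$ is $\mathcal O(\sqrt{\log n})$. Corollary 4.6 reaches almost the square of this level. Such rewards have probability $\exp(-(\log n)^{2-o(1)})$ under the data distribution.

## 5 Limits of Extrapolation

**Theorem 5.1 (Minimax Lower Bounds).** *Fix $R>0$, $\sigma\in(0,1)$ and $\tau\in[0,1)$. Let $2\le d\le D$ be arbitrary and let $n$ be large. Consider any procedure that is told $A$, $\Sigma=I$ and $h^*=0$, and outputs a law $\hat P$.*

*(a) Suppose it is also told $P_z=\gamma$ and receives $n$ labeled points. Over rewards satisfying Assumption 4.2,*

$$\sup_{f^*}\mathbb E\,\mathtt{Reg}(\hat P;a)\ge\begin{cases}n^{-\kappa(\tau)-o(1)}&\text{if }a=(\log n)^\tau,\\ 1/4&\text{if }a\ge2a_n.\end{cases}$$

*(b) Suppose it is instead told $\hat g(z)=g^*(z)=z_1$ and receives $n$ points from $P_x$. For any $\nu\in(0,1]$ and some $c_R>0$ depending only on $R$,*

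$$\sup_{P_z\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat P,P_a)\ge\begin{cases}n^{-\kappa(\tau)-o(1)}&\text{if }a=(\log n)^\tau,\\ c_R&\text{if }a\ge65a_n.\end{cases}$$

In (b), labels carry no information, so we may take $n=n_1+n_2\le2n_1$. Thus both exponents in Corollary 4.6(a) are optimal, and both ranges in Corollary 4.6(b) are optimal up to a constant factor.

**Proposition 5.2 (Multiplicative Shift Coefficients).** *Fix $R>0$, $\hat g(z)=z_1$, $\nu\le1$ and $d\ge2$. If $\mathrm{TV}(P_{w_a},Q_{w_a})\le\mathcal T(a)\sqrt{\mathrm{KL}(P\|Q)}$ for all $P,Q\in\mathcal P$, then $\mathcal T(a)\ge e^{ca^2}$ for all large $a$.*

The product of such a coefficient with a polynomial rate is therefore vacuous beyond $a=\mathcal O(\sqrt{\log n})$.

## 6 Conclusion

We extended the regret theory of directed generation to infinite-dimensional data and reward classes. For these classes we determined the optimal error exponent and the order of the largest attainable target.

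The exponent is matched only in fixed dimension, and the regret lower bound concerns $\mathtt{Reg}$ rather than the signed mean gap. Our classes are smaller than the Hölder classes in the nonparametric extension of [1]. Efficient computation remains open.

---

**Index of Appendices.**

- §A Preliminaries on Hermite Expansions
- §B Omitted Proof in Section 3
- §C Omitted Proofs in Section 4
- §D Supporting Lemmas and Proofs
- §E Omitted Proofs in Section 5

## A Preliminaries on Hermite Expansions

For functions, $\|\cdot\|_p$ denotes the $L^p(\gamma)$ norm. Every $F\in L^2(\gamma)$ has an orthogonal expansion $F=\sum_{j\ge0}F_j$, where $F_j$ is a combination of Hermite polynomials of total degree $j$. Gaussian hypercontractivity [23, Chapter 5] states that, in every dimension,

$$\|F_j\|_p\le(p-1)^{j/2}\|F_j\|_2\qquad(p\ge2).\tag{4}$$

The functions $E_u(z)=e^{u^\top z-\|u\|^2/2}$ satisfy $\langle(E_u)_j,(E_v)_j\rangle=(u^\top v)^j/j!$. The component $F_j$ is determined by the degree-$j$ Taylor term of $u\mapsto\langle F,E_u\rangle$.

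Suppose $P=\mu*\gamma$, where $\mu$ is supported in the ball of radius $r$ and has mean $\bar u$. Then $G=p/\phi=\int E_u\,\mathrm d\mu$, and Jensen's inequality gives $G(z)\ge e^{\bar u^\top z-r^2/2}$. Hence

$$\|G\|_2\le e^{r^2/2},\qquad\|1/G\|_p\le e^{(p+1)r^2/2}.\tag{5}$$

Factoring $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy–Schwarz gives

$$|\mathbb E_P\Psi-\mathbb E_Q\Psi|\le H(P,Q)\big(\|\Psi\|_{L^2(P)}+\|\Psi\|_{L^2(Q)}\big).\tag{6}$$

If $H(P,Q)\le1/2$, we apply (6) to $\Psi-\mathbb E_P\Psi$ and rearrange. With $\mathrm{sd}$ denoting standard deviation, this yields

$$|\mathbb E_P\Psi-\mathbb E_Q\Psi|\le2H(P,Q)\big(\mathrm{sd}_P\Psi+\mathrm{sd}_Q\Psi\big).\tag{7}$$

Finally, a standard normal $Z$ satisfies $(m/e)^m\le\mathbb EZ^{2m}=(2m-1)!!\le m^m$.

## B Omitted Proof in Section 3

**Proof of Proposition 3.1.** Let $U_t=\log(q_t/\phi)$, and let $\mathcal L=\frac12(\Delta-z\cdot\nabla)$ be the generator of the forward process $Z_t$. Reversibility gives $\partial_te^{U_t}=\mathcal Le^{U_t}$, that is, $\partial_tU_t=\mathcal LU_t+\frac12\|\nabla U_t\|^2$.

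Substitute $s_q(z',t)=\nabla U_t(z')-z'$ and integrate by parts. Given $Z_0=z$, the integrand of $\ell$ becomes

$$\mathbb E\big[\|\nabla U_t\|^2+4\mathcal LU_t\big](Z_t)=2\,\mathbb E\big[\partial_tU_t+\mathcal LU_t\big](Z_t)=2\frac{\mathrm d}{\mathrm dt}\mathbb E\,U_t(Z_t).$$

These steps are valid because $q_t$ is a finite mixture with a common nondegenerate covariance, so $U_t$ and its derivatives grow polynomially in $z$. Moreover $|U_t(z)|=\mathcal O(e^{-t/2}(1+\|z\|^2))$ as $t\to\infty$. Integrating over $t$ gives $-2U_0(z)$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.3

Change variables by $z\mapsto\Sigma^{-1/2}z$, where $\Sigma$ is the covariance parameter of $P$, and put $r=R/\sqrt\lambda$. Then

$$P=\mu*\gamma,\qquad Q=\mu'*\mathsf N(0,I+B),\qquad\lambda I\preceq I+B\preceq\lambda^{-1}I .$$

Both mixing laws, and all reward frequencies, lie in the ball of radius $r$. Write $G=p/\phi$ and $G'=q/\phi$.

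Let $m$ attain the minimum in $\Omega$, and set

$$\eta=r^2/m+\epsilon^{1/m},\qquad s=4(1+K/m).$$

Since $\Omega\le1$, we have $s\eta\le4/(\lambda C_0)$. We choose $C_0$ last, so $s\eta$ may be assumed smaller than any required constant. In particular,

$$r^2\le m\eta,\qquad sr^2\le m,\qquad\epsilon\le\eta^m\le\eta\le1/2.$$

**Step 1: Transfer to $P_w$.** Since $s\ge4$, Cauchy–Schwarz and (5) give, for any $\Psi$,

$$\|\Psi\|_{L^4(P_w)}\le\Big(e^K\!\int|\Psi|^sG\,\mathrm d\gamma\Big)^{1/s}\le e^{(K+r^2/2)/s}\|\Psi\|_{2s}\le e^m\|\Psi\|_{2s}.\tag{8}$$

Suppose $F\in L^2(\gamma)$ satisfies, with $\theta=C\eta$,

$$\|F_j\|_2\le\theta^m\quad(j\le2m),\qquad\|F_j\|_2\le\theta^{j/2}\quad(j>2m).\tag{9}$$

We have $2s\ge8$ and may assume $2s\theta\le1/4$. By (4),

$$\|F\|_{2s}\le\theta^m\sum_{j\le2m}(2s)^{j/2}+\sum_{j>2m}(2s\theta)^{j/2}\le3(2s\theta)^m .$$

Together with (8), this shows that (9) implies

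$$\|F\|_{L^4(P_w)}\le(Cs\eta)^m.\tag{10}$$

Steps 2–5 establish (9) for $F=G'-G$.

**Step 2: The operator norm of $B$.** Fix a unit vector $v$ and put $\delta=|v^\top Bv|$. In some order, the two laws of $v^\top z$ are those of

$$X=U+\sqrt\omega Z\qquad\text{and}\qquad X'=U'+\sqrt\omega Z+\sqrt\delta Z'.$$

Here $|U|,|U'|\le r$, $\omega+\delta\le1/\lambda$, and $Z,Z',Z''$ are standard normals independent of each other and of $U,U'$.

Use the real polynomial $\Psi(x)=\mathbb E(x+i\sqrt\omega Z'')^{2m}$. All positive moments of $Z+iZ''$ vanish, so

$$\mathbb E\Psi(X)=\mathbb EU^{2m}\le r^{2m},\qquad\mathbb E\Psi(X')=\mathbb E(U'+\sqrt\delta Z')^{2m}\ge(\delta m/e)^m .$$

The last inequality holds because every term of the binomial expansion has nonnegative mean. By Jensen's and Minkowski's inequalities, the $L^2$ norm of $\Psi$ under either law is at most $(r+2\sqrt{2m/\lambda})^{2m}\le(Cm)^m$. Now (6) gives $(\delta m/e)^m\le r^{2m}+2\epsilon(Cm)^m$. Taking $m$-th roots,

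$$\|B\|_{\rm op}\le C_2\eta\qquad\text{for some }C_2\ge1 .$$

**Step 3: The Frobenius norm of $B$.** Take $\Psi(z)=z^\top Bz$. Then

$$\mathbb E_Q\Psi-\mathbb E_P\Psi\ge\|B\|_F^2-2r^2\|B\|_{\rm op}.$$

Split $z$ into its bounded and Gaussian parts. Under either law,

$$\mathrm{sd}\,\Psi\le r^2\|B\|_{\rm op}+2r\lambda^{-1/2}\|B\|_{\rm op}+\sqrt2\lambda^{-1}\|B\|_F\le C(r^2\|B\|_{\rm op}+\|B\|_F).$$

By (7), $\|B\|_F^2\le Cr^2\|B\|_{\rm op}+C\epsilon\|B\|_F$. Therefore

$$\|B\|_F^2\le C(r^2\eta+\epsilon^2)\le Cm\eta^2 .$$

**Step 4: High degrees.** Put $t=(2C_2\eta)^{-1/2}\ge1$, so that $\|t^2B\|_{\rm op}\le1/2$. Let $G^{(t)}$ be the density, relative to $\gamma$, of $tu+\mathsf N(0,I+t^2B)$ with $u\sim\mu'$. For symmetric $M$ with $\|M\|_{\rm op}\le1/2$, Gaussian integration gives

$$\Big\|\frac{\mathrm d\mathsf N(u,I+M)}{\mathrm d\gamma}\Big\|_2^2=\det(I-M^2)^{-1/2}e^{u^\top(I-M)^{-1}u}\le e^{\|M\|_F^2+2\|u\|^2}.$$

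By convexity and Step 3, $\|G^{(t)}\|_2^2\le\exp(t^4\|B\|_F^2+2t^2r^2)\le e^{Cm}$. Also,

$$\langle G^{(t)},E_x\rangle=e^{t^2x^\top Bx/2}\int e^{tx^\top u}\,\mathrm d\mu'(u)=\langle G',E_{tx}\rangle,$$

so $G^{(t)}_j=t^jG'_j$. It follows that $\|G'\|_2\le e^{Cm}$ and $\|G'_j\|_2\le e^{Cm}(2C_2\eta)^{j/2}$.

The same argument with $B=0$ applies to $G$. For $j>2m$, we absorb $e^{Cm}$ into the base and obtain $\|F_j\|_2\le(C\eta)^{j/2}$.

**Step 5: Low degrees.** Let $j\le2m$ with $F_j\ne0$, and take $\Psi=F_j/\|F_j\|_2$. By (6), Cauchy–Schwarz and (4),

$$\|F_j\|_2=\mathbb E_Q\Psi-\mathbb E_P\Psi\le\epsilon\|\Psi\|_4\big(\|G\|_2^{1/2}+\|G'\|_2^{1/2}\big)\le C^m\epsilon\le(C\eta)^m .$$

This proves (9).

**Step 6: Proof of (a).** Let $J=q/p-1=F/G$. By (8), (5) and $sr^2\le m$, we have $\|1/G\|_{L^4(P_w)}\le e^{3m}$. Hölder's inequality and (10) give

$$\|J\|_{L^2(P_w)}\le(Cs\eta)^m\le\Omega/2\le1/2$$

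for $C_0$ large enough. Since $\mathrm dQ_w/\mathrm dP_w=(1+J)/(1+\mathbb E_{P_w}J)$,

$$\chi(Q_w\|P_w)=\frac{\mathrm{sd}_{P_w}J}{1+\mathbb E_{P_w}J}\le\Omega .$$

**Step 7: Proof of (b).** Now take $F=g-g'$. The degree-$j$ component of $e^{iv^\top z}$ has norm $e^{-\|v\|^2/2}\|v\|^j/\sqrt{j!}$. The linear parts affect only $j=1$. Hence, for $j>2m$,

$$\|F_j\|_2\le2r^j/\sqrt{j!}\le(C\eta)^{j/2}.$$

For $j\le2m$ and $\Psi=F_j/\|F_j\|_2$, Hölder's inequality with (4) and (5) gives

$$\|F_j\|_2=\int F\sqrt G\cdot\frac{\Psi}{\sqrt G}\,\mathrm d\gamma\le\epsilon\,\|\Psi\|_4\,\|1/G\|_2^{1/2}\le(C\eta)^m .$$

Thus (9) holds, and (10) proves (b). ∎

### C.2 Proof of Theorem 4.4

Since $P_z$ has a density and $n_1\ge d$, the unlabeled points span the column space of $A$ almost surely. Thus $V=AO$ for a deterministic orthogonal matrix $O$. The classes $\mathcal P$ and $\mathcal G$ are rotation invariant, so from now on we take $V=A$.

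By Lemma D.2, $H(P_z,\hat q)\le\epsilon_{n_1}$ with probability at least $1-2/n_1$. This event does not involve $\hat g$, $\nu$ or $a$. Apply Theorem 4.3(a) with $w=w_a$. ∎

### C.3 Proof of Theorem 4.5

**(a)** Generated points have $x_\perp=0$, so $\mathcal E_3=0$. Next,

$$0\le\mathrm{KL}(P_a\|P_x)=K_a-\mathbb E_{P_a}(a-\hat g)^2/(2\nu^2).$$

The triangle inequality then gives $\|a-g^*\|_{L^2(P_a)}\le e_a$.

Let $\Lambda=\mathrm d\hat P_a/\mathrm dP_a$. By Theorem 4.4, $\mathbb E_{P_a}(\Lambda-1)^2\le\Omega_1^2$ and $\mathbb E_{P_a}\Lambda^2\le1+\Omega_1^2$. The claims follow by applying Cauchy–Schwarz to

$$\mathtt{Reg}=\mathbb E_{P_a}\big[\Lambda\,|a-g^*|\big]\qquad\text{and}\qquad\mathcal E_2=\big|\mathbb E_{P_a}[(\Lambda-1)(g^*-a)]\big|.$$

**(b)** We prove (3) whenever the slope $\beta$ of $\hat g$ has norm in $[1/2,2]$. Put $\omega=(\beta^\top\Sigma\beta)^{1/2}\ge\sqrt\lambda/2$. Decompose

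$$z=u+z'+Z\,\Sigma\beta/\omega,$$

where $u\sim\mu$, $\beta^\top z'=0$, and $Z$ is a standard normal independent of $(u,z')$. Note that $\|\Sigma\beta/\omega\|\le1$.

Given $(u,z')$, the value $\hat g(z)$ is a $(2+R)$-Lipschitz function of $Z$ that stays within $2R+1$ of $\omega Z$. It therefore equals $a$ at some $Z_*$ with $|Z_*|\le(|a|+2R+1)/\omega$. When $|Z-Z_*|\le\nu/(2+R)$, we have $w_a\ge e^{-1/2}$. Hence

$$\mathbb E[w_a\mid u,z']\ge\frac{c\,\nu}{2+R}\,e^{-(|Z_*|+1)^2/2},$$

which proves (3).

By Lemma D.3 and Theorem 4.3(b), with probability at least $1-4/n_2$ we have $\|\hat g-g^*\|_{L^2(P_a)}\le\Omega_2$ whenever $\Omega_2\le1$. Insert this into (a). ∎

### C.4 Proof of Corollary 4.6

Let $n\in\{n_1,n_2\}$ and $L=\log n$. In both cases $\log(1/\nu)\le L$.

**(a)** If $|a|\le L^\tau$, then (3) gives $K_a=\mathcal O(L^{\max\{2\tau,1\}})$. Take $m=\lceil L/(2\log L)\rceil$. By (2),

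$$R^2/m+\epsilon_n^{1/m}\le L^{-1+o(1)},\qquad1+K_a/m\le L^{\max\{2\tau-1,0\}+o(1)}.$$

Thus $\Omega(\epsilon_n,K_a)\le L^{-m(2\kappa(\tau)-o(1))}=n^{-\kappa(\tau)+o(1)}$.

**(b)** Take $m=\lfloor L/(7\log L)\rfloor$. For large $n$, (2) gives $\epsilon_n\le n^{-1/7}$, so $\epsilon_n^{1/m}\le1/L\le R^2/m$. If $|a|\le ca_n$, the bracket in $\Omega$ is at most

$$2C_0R^2(1/m+K_a/m^2)\le Cc^2+o(1).$$

This is below $1/e$ for small $c$, so $\Omega(\epsilon_n,K_a)\le e^{-m}$.

In both parts, a target allowed for $n_2$ is also allowed for $n_1$, and $\nu\sqrt{K_a}\le n_2^{-1+o(1)}$ for such targets. Theorems 4.4 and 4.5 finish the proof. ∎

## D Supporting Lemmas and Proofs

### D.1 Approximation of Mixtures

**Lemma D.1.** *Let $\mu,\mu'$ be supported in the ball of radius $r$, with moment tensors $M_j,M_j'$. Then*

$$\chi^2(\mu*\gamma\,\|\,\mu'*\gamma)\le e^{3r^2/2}\sum_{j\ge1}\frac{6^j}{j!}\|M_j-M_j'\|_F^2.\tag{11}$$

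*If all moments of order below $l$ agree, this is at most $4e^{8r^2}(17r^2/l)^l$.*

*Proof.* Let $G,G'$ be the two densities relative to $\gamma$, and put $F=G-G'$. Then $\|F_j\|_2^2=\|M_j-M_j'\|_F^2/j!$ and $F_0=0$. The divergence equals $\int F^2/G'\,\mathrm d\gamma\le\|F\|_4^2\|1/G'\|_2$. By (4) and Cauchy–Schwarz,

$$\|F\|_4^2\le\Big(\sum_{j\ge1}3^{j/2}\|F_j\|_2\Big)^2\le\sum_{j\ge1}6^j\|F_j\|_2^2 .$$

With (5), this proves (11). For the last claim, use $\|M_j-M_j'\|_F\le2r^j$ and $\sum_{j\ge l}x^j/j!\le e^x(ex/l)^l$. ∎

### D.2 Score Matching Error

**Lemma D.2.** *With probability at least $1-2/n_1$, $H(P_z,\hat q)\le\epsilon_{n_1}$.*

*Proof.* Write $n=n_1$, $N=N_n$, $r=R/\sqrt\lambda$, and let $p$ be the true density. By Proposition 3.1, $\hat q$ maximizes the likelihood over $\mathcal Q$.

*Approximation.* Keep the true $\Sigma$ and whiten. If $\mu'$ is the empirical law of $N$ draws from $\mu$, then $\mathbb E\|M_j-M_j'\|_F^2\le r^{2j}/N$. The mean of (11) is then at most $e^{8r^2}/N$. Alternatively, Carathéodory's theorem gives a law $\mu'$ with at most $\binom{d+l-1}{d}+1\le N$ atoms that matches all moments of order below $l$. By Lemma D.1, some $q_0\in\mathcal Q$ therefore satisfies

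$$\chi^2(p\|q_0)\le4e^{8r^2}\mathsf A(N).$$

*Covering.* Put $\zeta=\lambda/(3dn)$. Given $q\in\mathcal Q$, define a mixture $\bar q$ as follows.

- Round the entries of $\Sigma+2\zeta I$ symmetrically to multiples of $\zeta/d$. The result satisfies $\Sigma+\zeta I\preceq\bar\Sigma\preceq\Sigma+3\zeta I$.
- Round the coordinates of each center to multiples of $\zeta/\sqrt d$, so that $\|u_i-\bar u_i\|\le\zeta$.
- Round the weights up to multiples of $\zeta/N$ and normalize, so that $\pi_i\le(1+\zeta)\bar\pi_i$.

For positive definite $S,S'$, we have $(x+y)^\top(S+S')^{-1}(x+y)\le x^\top S^{-1}x+y^\top S'^{-1}y$. Applying this with $S=\Sigma$ and $S'=\bar\Sigma-\Sigma$ shows that, everywhere,

$$q/\bar q\le(1+\zeta)(1+3\zeta/\lambda)^{d/2}e^{\zeta/2}\le e^{1/n}.$$

In particular $H^2(q,\bar q)\le2(1-e^{-1/(2n)})\le1/n$. The set $\mathcal B$ of all such $\bar q$ satisfies $\log|\mathcal B|\le C(Nd+d^2)\log(n(2+R))$.

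*Estimation.* By Markov's inequality and a union bound, with probability at least $1-2/n$,

$$\prod_i\sqrt{\frac{\bar q}{p}}(z_i)\le n|\mathcal B|\,e^{-nH^2(p,\bar q)/2}\ \text{ for all }\bar q\in\mathcal B,\qquad\prod_i\frac{p}{q_0}(z_i)\le n\,e^{n\chi^2(p\|q_0)}.$$

Let $\bar q$ be the rounding of $\hat q$. Then $\prod_i\bar q(z_i)\ge e^{-1}\prod_i\hat q(z_i)\ge e^{-1}\prod_iq_0(z_i)$. Combining these inequalities,

$$nH^2(p,\bar q)\le2\log(n|\mathcal B|)+1+\log n+n\chi^2(p\|q_0).$$

The triangle inequality for $H$ completes the proof, for $C_1$ large enough. ∎

### D.3 Reward Regression Error

**Lemma D.3.** *With probability at least $1-4/n_2$, $\|\hat g-g^*\|_{L^2(P_z)}\le\epsilon_{n_2}$.*

*Proof.* Write $n=n_2$, $N=N_n$ and $\Delta_g=g-g^*$.

*Approximation.* We first find an $N$-term network $g_1$ with slope $\beta^*$ such that

$$|\Delta_{g_1}|\le2,\qquad\mathbb E\Delta_{g_1}^2\le4\mathsf A(N).$$

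Sampling $N$ atoms from $\rho$ gives expected squared error at most $1/N$. This suffices unless $\mathsf A(N)<1/N$, in which case $l\ge R^2$.

In that case, Carathéodory's theorem gives $N$ atoms that match the integrals of $\cos(b+|\alpha|\pi/2)\,v^\alpha$ for all multi-indices with $|\alpha|<l$. The Taylor polynomials of $g_1$ and $g^*$ of degree $l-1$ then agree. Each remainder has $L^2(P_z)$ norm at most

$$(R^2+R\sqrt l)^l/l!\le(2eR/\sqrt l)^l .$$

Since $4e^2<30$, the claim follows.

Round the parameters of $g_1$ toward zero to obtain $g_2\in\mathcal F$. Then $|g_2-g_1|\le n^{-2}(2\sqrt d\|z\|+N+1)$, so $\|g_2-g_1\|_{L^2(P_z)}\le(4+2R)/n$.

*Estimation.* The excess loss of $g$ at one point is $X_g=\Delta_g^2-2\xi\Delta_g$. Since $\sigma<1$,

$$\mathbb Ee^{-X_g/4}\le\mathbb Ee^{-\Delta_g^2/8},\qquad\mathbb E\big[e^{X_g-3\Delta_g^2}\mid z\big]\le1 .$$

Also $\mathbb Ee^{\Delta_{g_1}^2/4}\le e^{\mathbb E\Delta_{g_1}^2/2}$, because $\Delta_{g_1}^2/4\in[0,1]$. By Markov's inequality, each of the following four statements fails with probability at most $1/n$. Sums run over the labeled sample.

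$$n\,\mathbb E\big[1-e^{-\Delta_g^2/8}\big]\le\tfrac14\sum X_g+\log(n|\mathcal F|)\quad\text{for all }g\in\mathcal F,$$

$$\sum X_{g_2}\le3\sum\Delta_{g_2}^2+\log n,\qquad\sum\Delta_{g_1}^2\le2n\,\mathbb E\Delta_{g_1}^2+4\log n,\qquad\sum(g_2-g_1)^2\le(4+2R)^2 .$$

We have $\sum X_{\hat g}\le\sum X_{g_2}$ and $\log|\mathcal F|\le CNd\log(n(2+R))$. Hence

$$\mathbb E_z\big[1-e^{-\Delta_{\hat g}^2/8}\big]\le C\big(\mathsf A(N)+(1+R^2)Nd\log n/n\big).$$

Finally, $|\Delta_{\hat g}(z)|\le2+2R+2|Z|$ for a standard normal $Z$. Put $M=2+2R+4\sqrt{\log n}$. On $\{|\Delta_{\hat g}|\le M\}$, we have $\Delta_{\hat g}^2\le CM^2(1-e^{-\Delta_{\hat g}^2/8})$. The complement has probability at most $2n^{-2}$, so by Cauchy–Schwarz it contributes at most $C(1+R)^2/n$ to $\mathbb E_z\Delta_{\hat g}^2$. The total is at most $\epsilon_n^2$ for $C_1$ large enough. ∎

## E Omitted Proofs in Section 5

We use Le Cam's two-point argument. Suppose the data laws of two instances have KL divergence at most $1/2$, and the two losses of every output sum to at least $\delta$. By Pinsker's inequality the data laws are within $1/2$ in total variation, so one of the two expected losses is at least $\delta/4$.

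Let $L=\log n$, and let $k_n$ be the least positive integer $k$ with

$$4e^{8R^2}(17R^2/k)^k\le\sigma^2/(2n).\tag{12}$$

Then $k_n=(1+o(1))L/\log L$. For $a=L^\tau$ and any fixed $c'>0$, it follows that

$$(c'a/k_n)^{k_n}=n^{-(1-\tau)+o(1)}.\tag{13}$$

### E.1 Proof of Theorem 5.1(a)

Take $g^\pm(z)=z_1\pm\psi(z_1)$ with $|\psi|\le1$. The KL divergence between the data laws is $2n\|\psi\|_2^2/\sigma^2$. For every $z$,

$$|a-g^+(z)|+|a-g^-(z)|=2\max\{|a-z_1|,|\psi(z_1)|\}\ge2\min_{|t-a|\le1}|\psi(t)|.$$

The constant $\psi=\sigma/(2\sqrt n)$ is admissible and gives the lower bound $\sigma/(4\sqrt n)$. This settles $\tau\le1/2$.

For the other cases, let $k=k_n$ and

$$\psi(t)=\sin^k(\theta t),\qquad\theta=\min\{R/k,\ \pi/(2a)\}.$$

If $S$ is a sum of $k$ independent random signs, then $\psi(t)=\mathbb E\cos(S(\theta t-\pi/2))$. Since $|S\theta|\le R$, both rewards satisfy Assumption 4.2. Also $\|\psi\|_2^2\le\theta^{2k}k^k\le(R^2/k)^k$, so the KL divergence is at most $1/2$ by (12).

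Suppose $a=L^\tau$ with $1/2<\tau<1$. For large $n$, $\theta=R/k$ and $\theta(a+1)\le\pi/2$. On $[a-1,a+1]$ we then have $\psi\ge(2R(a-1)/(\pi k))^k$, and (13) gives the claim.

Suppose $a\ge2a_n$. For large $n$, $\theta=\pi/(2a)\le R/k$. On $[a-1,a+1]$,

$$\psi(t)=\cos^k(\theta(t-a))\ge1-R^2/(2k)\ge1/2 .$$

This gives the bound $1/4$. ∎

### E.2 Proof of Theorem 5.1(b)

For $\tau\le1/2$, use $\mathsf N(\pm e_2/(2\sqrt n),I)$, where $e_2$ is the second coordinate vector. The data laws have KL divergence $1/2$. Conditioning on $\hat y$ does not affect $z_2$, so the targets are $c/\sqrt n$ apart in total variation.

**Construction.** Fix $k\ge2$, and put $b=R/2$ and $t_i=ib/(2k)$ for $1\le i\le k$. Let $\ell_i$ be the Lagrange basis polynomials of these nodes. The signed measure $\delta_b-\sum_i\ell_i(b)\delta_{t_i}$ annihilates all polynomials of degree below $k$. Write it as $W(\mu_0-\mu_1)$, where $\mu_0,\mu_1$ are mutually singular probability measures. Then $\mu_0(\{b\})=1/W$, the law $\mu_1$ is supported in $[0,b/2]$, and

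$$W\le\sum_i|\ell_i(b)|\le\sum_i\frac{(2k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le11^k .$$

On the first two coordinates, with all others set to zero, define

$$\mu^\pm=\tfrac12\,\mu_0\otimes\delta_{\pm b}+\tfrac12\,\mu_1\otimes\delta_{\mp b},\qquad P^\pm=\mu^\pm*\gamma\in\mathcal P .$$

The moments of $\mu^+$ and $\mu^-$ of order below $k$ agree. By Lemma D.1,

$$\mathrm{KL}(P^+\|P^-)\le\chi^2(P^+\|P^-)\le4e^{8R^2}(17R^2/k)^k.\tag{14}$$

For $k=k_n$, the data laws therefore have KL divergence at most $1/2$.

**Separation.** Put $\omega=1+\nu^2\in[1,2]$, $\psi(t)=e^{-(a-t)^2/(2\omega)}$ and $I_j=\int\psi\,\mathrm d\mu_j$. Given $\hat y=a$, the second coordinate of the mixing variable equals $b$ with probability $I_0/(I_0+I_1)$ under $P^+$, and with probability $I_1/(I_0+I_1)$ under $P^-$. Testing the event $\{z_2>0\}$ gives

$$\mathrm{TV}(P_a^+,P_a^-)\ge\mathbb P(|Z|\le b)\,\frac{I_0-I_1}{I_0+I_1},\qquad Z\sim\mathsf N(0,1).\tag{15}$$

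Assume $a\ge R$, so that $\psi$ increases on $[0,b]$.

*Large targets.* We have

$$I_0/I_1\ge11^{-k}\,\psi(b)/\psi(b/2)\ge11^{-k}e^{ab/8}.$$

This is at least $3$ when $a\ge64k/R$, and then the fraction in (15) is at least $1/2$. Taking $k=k_n$ proves the claim for $a\ge65a_n$.

*Intermediate targets.* Assume also $a\ge12\sqrt k$. By the interpolation remainder formula, for some $t_*\in[0,b]$,

$$I_0-I_1=\frac{\psi^{(k)}(t_*)}{W\,k!}\prod_i(b-t_i),\qquad\psi^{(k)}(t)=\omega^{-k/2}\,\mathrm{He}_k\Big(\frac{a-t}{\sqrt\omega}\Big)\psi(t).$$

The monic Hermite polynomial $\mathrm{He}_k$ has all its zeros in $[-2\sqrt k,2\sqrt k]$. Hence $\mathrm{He}_k(x)\ge(x/2)^k$ for $x\ge4\sqrt k$. Since $(a-t_*)/\sqrt\omega\ge a/(2\sqrt2)\ge4\sqrt k$, we obtain $\psi^{(k)}(t_*)\ge(a/8)^k\psi(0)$.

Moreover,

$$\prod_i(b-t_i)\ge(b/2)^k,\qquad k!\le k^k,\qquad I_0+I_1\le2\psi(b)\le2e^{ab}\psi(0).$$

Substituting into (15),

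$$\mathrm{TV}(P_a^+,P_a^-)\ge\tfrac12\,\mathbb P(|Z|\le b)\,\Big(\frac{aR}{352\,k}\Big)^ke^{-aR/2}.\tag{16}$$

For $a=L^\tau$ with $1/2<\tau<1$ and $k=k_n$, the conditions on $a$ hold for large $n$, and $e^{-aR/2}=n^{-o(1)}$. Now (13) completes the proof. ∎

### E.3 Proof of Proposition 5.2

Use the pair $P^\pm$ with $k=\lfloor(a/4000)^2\rfloor$. Dividing (16) by the square root of (14) gives, for some $c_R'>0$,

$$\mathcal T(a)\ge c_R'\Big(\frac{a}{352\sqrt{17k}}\Big)^ke^{-aR/2}\ge c_R'\,e^{k-aR/2}.$$

This is at least $e^{ca^2}$ for all large $a$. ∎
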